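# The cost of random resetting in multi-server queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Pang, Stuhl and Suhov introduced the first-come first-served GI/GI/$r$ queue that is emptied at each arrival with probability $q$. We determine, up to an absolute constant, how far its mean waiting time can be lowered by another resetting schedule that has the same frequency and is independent of the input. For $q<1/r$, the largest possible factor, over all input laws for which this mean is positive and finite, lies between an explicit number $B_r(q)$ and $201B_r(q)$. As $q\to0$, $B_r(q)$ tends to $(r+1)!$. For moments of order $p\ge1$, the factor as $q\to0$ is $\Gamma(r+p+1)$, up to a constant depending only on $p$. When $q\to0$ and then $r\to\infty$, the increase in frequency that random resetting needs in order to match the best mean for every input has a sharp threshold at $r/e$.

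The upper bounds rest on a growth inequality for the waiting times in the ordinary GI/GI/$r$ queue started empty. It holds for every input law and every traffic intensity, and its exponent is optimal.

## 1. Introduction

This paper concerns the GI/GI/$r$ queue with resetting at arrival times under the first-come first-served (FCFS) discipline. In the model of Huang, Pang, Stuhl and Suhov [9], independent coin tosses of probability $q$ decide when the system is emptied. They show that a stationary distribution exists at every traffic intensity, and they express it as a series. When resets represent maintenance, their timing can be chosen. We therefore ask how far the waiting time in their model can be improved without resetting more often.

We allow every schedule, deterministic or random, that is independent of the interarrival and service times. An elementary argument shows that evenly spaced resets are best. The difficulty is to bound the gain, that is, to prove a lower bound on the waiting time under all schedules in terms of the waiting time under random resetting.

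We start with the mean. Let $q<1/r$, and consider all input laws for which the mean waiting time under random resetting is positive and finite. Theorem 3.1 shows that the largest possible gain lies between $B_r(q)$ and $201B_r(q)$. When $\tau=1/q$ is an integer,

$$B_r(q)=(r+1)!\,\frac{(\tau-1)^r}{(\tau-1)(\tau-2)\cdots(\tau-r)}. \tag{1.1}$$

The largest gain is exactly $B_r(q)$ if $r=1$ or $q\ge1/(r+1)$. In the other cases we do not determine the constant. For small $q$, randomness thus costs at most a factor of about $2$ with one server, while it can cost a factor of about $720$ with five.

We then consider two related questions in the limit $q\to0$. For the $p$th moment, $p\ge1$, the role of $(r+1)!$ is taken by $\Gamma(r+p+1)$, up to a constant depending only on $p$; see Theorem 3.2. One may also compensate for randomness by raising the resetting probability to $\gamma rq$. As $r\to\infty$, the worst-case ratio of the means then tends to $1$ if $\gamma>1/e$, and to infinity if $\gamma\le1/e$; see Theorem 3.3.

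The upper bounds come from a result on the queue without resetting. Let $D_n$ be the waiting time of a job that has $n$ predecessors in an initially empty system. For $N\ge M\ge r$, Theorem 2.1 gives

$$\frac{\mathbb E[D_N]}{\binom Nr}\le100\Big(1+\frac{rM}{N}\Big)\frac{\mathbb E[D_M]}{\binom Mr},$$

together with a version for higher moments. The pairs of interarrival and service times need only be independent and identically distributed (IID). To prove the theorem, we repeatedly replace the workload vector by the $r-1$ largest residual service times of the GI/GI/$\infty$ queue with the same input, and we add up the errors. A comparison with the GI/GI/$1$ queue makes the leading constant independent of $r$.

*A review of the literature.* The closest work is [9], which supplies the model and the series for its stationary distribution. Boxma, Perry and Stadje [2] treat the M/G/1 queue with deterministic and with random clearing times, by transform methods. The advantage of deterministic restarts is well known for completion times [14, 15], and [1] studies the resetting of individual services in a queue. The evenly spaced sequences used below are the regular sequences of Hajek [6].

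For one server, the mean waiting time from an empty start is concave. See Kella and Sverchkov [11], and [10] for an extension to a class of monotone Markov processes. The case $r=1$ of Theorem 3.1 is a short consequence. Concavity fails for $r\ge2$, since $D_n=0$ for $n<r$. Transient mean delays have been computed for Markovian queues [12], and [5, 8] give explicit bounds for stable GI/GI/$r$ queues in steady state under moment assumptions. For $r\ge2$, we know of no earlier distribution-free upper bound on $\mathbb E[D_N]/\mathbb E[D_M]$ or on the gain from rescheduling resets.

Several ingredients have earlier sources. Our examples use rare long jobs that block servers, a mechanism familiar from Whitt [17], Scheller-Wolf and Vesilo [16], and Foss and Korshunov [4]. The proof of Lemma 2.3 uses the independence behind Brumelle's workload formula [3] and a stopping argument of Hoffmann-Jørgensen type [7].

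*Organization of the paper.* Section 2 contains the growth inequality and the example showing its sharpness. Section 3 compares resetting schedules. Section 4 lists open questions, and the Appendix, Section 5, proves four lemmas from Section 2.

## 2. The GI/GI/$r$ queue started empty

### 2.1. *The Kiefer–Wolfowitz recursion*

Throughout, $(U_n,V_n)$, $n\ge0$, are IID pairs of finite nonnegative random variables with joint law $G$. The two members of a pair may be dependent. Job $n$ arrives at time $T_n=U_0+\dots+U_{n-1}$ and has service time $V_n$.

Let $\mathbb S=\{x\in\mathbb R^r:0\le x_1\le\dots\le x_r\}$. Vectors are compared entrywise, $|x|=\max_j|x_j|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The Kiefer–Wolfowitz map [13] is

$$\Phi_n(x)=\big[\mathcal R(x+V_ne)-U_n\mathbf 1\big]^+,\qquad x\in\mathbb S,$$

where $e=(1,0,\dots,0)$, $\mathbf 1=(1,\dots,1)$, and $\mathcal R$ sorts the entries in nondecreasing order. Put $\Phi_{a,b}=\Phi_{b-1}\circ\dots\circ\Phi_a$, with $\Phi_{a,a}$ the identity. Let $d_{a,b}(x)$ be the first entry of $\Phi_{a,b}(x)$. This is the waiting time of job $b$ if job $a$ finds the workload vector $x$. For the queue started empty, write

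$$W_n=\Phi_{0,n}(0),\qquad D_n=d_{0,n}(0),\qquad f_p(n)=\mathbb E[D_n^p].$$

Then $D_0=\dots=D_{r-1}=0$ and

$$D_r=\min_{0\le i<r}(V_i-U_i-\dots-U_{r-1})^+. \tag{2.1}$$

We use two classical facts. First, $\Phi_{a,b}$ is nondecreasing and $1$-Lipschitz for $|\cdot|$, because translation, sorting and taking positive parts have these properties. Second, $W_n$ is stochastically nondecreasing in $n$, because $W_{n+1}\ge\Phi_{1,n+1}(0)$. In particular, $f_p$ is nondecreasing.

### 2.2. *Growth of the waiting time*

**Theorem 2.1.** *Let $G$ be arbitrary, $p\ge1$ and $N\ge M\ge r\ge1$. Set $R_k=\binom Nk\big/\binom Mk$. Then*

$$\|D_N\|_p\le100\,p\,\Big(\frac NM\Big)^{1-1/p}\Big[R_r^{1/p}+(rR_{r-1})^{1/p}\Big]\,\|D_M\|_p. \tag{2.2}$$

*Moreover,*

$$\mathbb E[D_N]\le\binom Nr\mathbb E[D_r]. \tag{2.3}$$

Since $R_{k+1}/R_k=(N-k)/(M-k)$, we have

$$(N/M)R_k\le R_{k+1},\qquad 0\le k<r. \tag{2.4}$$

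This gives the form quoted in the Introduction. For fixed $r$ and $p$, the bound on $f_p(N)/f_p(M)$ is of order $(N/M)^{r+p-1}$. The following example attains this order.

**Example 2.1.** Let $U_n=1$. A job is *long*, with $V_n=K$, with probability $\delta$. Otherwise it is *short*, with $V_n=3/2$. Define

$$b_p(n)=\sum_{j=0}^{n-1}\binom j{r-2}(n-1-j)^p\quad(r\ge2),\qquad b_p(n)=n^p\quad(r=1).$$

We claim that, for fixed $K$ and $n\le K/2$,

$$f_p(n)=2^{-p}\delta^{r-1}\big(b_p(n)+O(\delta)\big)\qquad\text{as }\delta\to0. \tag{2.5}$$

For $r=1$ this holds because $D_n=n/2$ when no job is long.

Let $r\ge2$. As long as nobody has waited, an arrival finds at most one short job in the system. By induction, a job with at most $r-2$ long predecessors does not wait.

Suppose that exactly $r-1$ of the jobs $0,\dots,n-1$ are long, and that the last of them is job $j$. There are $\binom j{r-2}$ such patterns. Jobs $0,\dots,j$ do not wait, and job $j+1$ finds only the long jobs. These occupy $r-1$ servers at least until time $K\ge2n$. The remaining server takes the later jobs, so $D_n=(n-1-j)/2$. Finally, $r$ or more long jobs occur with probability $O(\delta^r)$, and $D_n$ is bounded. This proves (2.5).

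Counting the $r$-subsets of $\{0,\dots,n-1\}$ by their second largest element, and approximating the sum by an integral, we obtain

$$b_1(n)=\binom nr,\qquad \lim_{n\to\infty}\frac{b_p(n)}{n^{r+p-1}}\in(0,\infty). \tag{2.6}$$

Hence (2.3) is sharp, $f_1(N)/f_1(M)$ can be arbitrarily close to $R_r$, and the exponent $r+p-1$ cannot be lowered. For $r\ge2$ and small $\delta$ the queue is stable, since its traffic intensity tends to $3/(2r)$. ∎

### 2.3. *Comparison with the GI/GI/$\infty$ queue*

Suppose that job $a$ finds the workloads $x\in\mathbb S$, and that each of the jobs $a,\dots,b-1$ gets a new server of its own. The residual service times at $T_b$ then form the list

$$(x_j-(T_b-T_a))^+,\quad 1\le j\le r;\qquad (V_i-(T_b-T_i))^+,\quad a\le i<b. \tag{2.7}$$

Let $\Psi_{a,b}(x)\in\mathbb S$ consist of one zero and the $r-1$ largest members of this list. The passage of time preserves the order of the members, so $\Psi_{b,c}\circ\Psi_{a,b}=\Psi_{a,c}$.

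Put $Y_n=\Psi_{0,n}(0)$. For $0\le k\le r-1$, let $Y_n^k$ be obtained from $Y_n$ by keeping the last $k$ entries and replacing the others by zeros. The error made over the block of jobs $a,\dots,b-1$ is

$$\varepsilon_{a,b}=|\Phi_{a,b}(Y_a)-Y_b|.$$

To estimate it, define for $i<b$ and $w\ge0$

$$\xi_{i,b}(w)=\operatorname{Leb}\big([T_i,T_i+V_i]\cap[T_b-w,T_b]\big).$$

This function of $w$ is nondecreasing, $1$-Lipschitz and at most $w$. It depends only on the jobs $i,\dots,b-1$. For $y\ge0$, set

$$\Xi_{a,b}(x)=\max_{a\le i<b}\xi_{i,b}(d_{a,i}(x)),\qquad \Xi^y_{a,b}(x)=\max_{a\le i<b}\xi_{i,b}(d_{a,i}(x))\,\mathbb 1\{d_{a,i}(x)>y\}.$$

Both are nondecreasing in $x$, and the first is $1$-Lipschitz. Finally, let $L_{a,b}$ be the workload at time $T_b$ of an initially empty *single-server* queue fed by the jobs $a,\dots,b-1$.

Theorem 2.1 follows from four lemmas, which are proved in the Appendix.

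**Lemma 2.1.** *Let $a<b$ and $x\in\mathbb S$ with $x_1=0$. Then $\Psi_{a,b}(x)\le\Phi_{a,b}(x)$ and*

$$|\Phi_{a,b}(x)-\Psi_{a,b}(x)|\le d_{a,b}(x)+\Xi_{a,b}(x). \tag{2.8}$$

*If $b=a+1$, the left side equals $d_{a,b}(x)$. Furthermore, for $0=a_0<a_1<\dots<a_\nu=N$,*

$$D_N\le\sum_{j=1}^{\nu}\varepsilon_{a_{j-1},a_j}. \tag{2.9}$$

**Lemma 2.2.** *Let $0\le k\le r-1$ and $k\le\ell\le n$. For every measurable nondecreasing $h:\mathbb S\to[0,\infty]$,*

$$\mathbb E[h(Y_n^k)]\le\frac{\binom nk}{\binom\ell k}\,\mathbb E[h(W_\ell)].$$

We always apply this lemma to $h(x)=\mathbb E[F(x)]$, where the random function $F$ is built from the jobs $n,n+1,\dots$. The left side is then $\mathbb E[F(Y_n^k)]$. The right side involves the same quantity for the ordinary queue, with the job indices shifted from $n$ to $\ell$.

**Lemma 2.3.** *Let $p\ge1$ and $0\le a<b\le M$, and let $y$ be a median of $L_{a,b}$. Then*

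$$\mathbb E\big[\Xi_{a,b}(W_a)^p\big]\le3r\,f_p(M),\qquad \mathbb E\big[\Xi^y_{a,b}(W_a)^p\big]\le5\,f_p(M).$$

The last lemma is the main estimate. In it, the factor $r$ multiplies only the term of lower degree in $a$.

**Lemma 2.4.** *Let $p\ge1$, $r\ge2$, $m\ge1$, $\ell\ge r-1$ and $M=\ell+2m$. Put $\theta_k(a)=\binom ak\big/\binom\ell k$. For $a\ge\ell+m$,*

$$\|\varepsilon_{a,a+m}\|_p\le\Big[8\,\theta_{r-1}(a)^{1/p}+6\big(r\,\theta_{r-2}(a)\big)^{1/p}\Big]\|D_M\|_p.$$

*Proof of Theorem 2.1.* Lemmas 2.1 and 2.2, with $k=r-1$ and $\ell=M-1$, give

$$\mathbb E[\varepsilon_{a,a+1}^p]\le\frac{\binom a{r-1}}{\binom{M-1}{r-1}}f_p(M),\qquad a\ge M-1. \tag{2.10}$$

For $a<r-1$ we have $\varepsilon_{a,a+1}\le D_{a+1}=0$, since $Y_a\le W_a$. Take $M=r$ and $p=1$, and use (2.9) with blocks of length one. Since $\sum_{a<N}\binom a{r-1}=\binom Nr$, this proves (2.3).

We turn to (2.2), and may assume that $\mu:=\|D_M\|_p$ is finite. If $r=1$, then $Y_n=0$ and $\varepsilon_{a,b}$ has the law of $D_{b-a}$. Blocks of length at most $M$ give $\|D_N\|_p\le\lceil N/M\rceil\mu$, which suffices.

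Let $r\ge2$. By Lemmas 2.1 and 2.3, an initial block satisfies

$$\|\varepsilon_{0,b}\|_p\le\big(1+(3r)^{1/p}\big)\mu\le4r^{1/p}\mu,\qquad1\le b\le M. \tag{2.11}$$

We shall also use the inequality $\binom ak\le(a/n)^k\binom nk$, valid for $k\le a\le n$.

*Case 1: $M\le50r$.* Take $a_1=M-1$, followed by blocks of length one. We have $\binom{N-1}{r-1}\big/\binom{M-1}{r-1}=MR_r/N$. Hence (2.10) gives

$$\sum_{a=M-1}^{N-1}\|\varepsilon_{a,a+1}\|_p\le\mu\Big(\frac{MR_r}{N}\Big)^{1/p}\sum_{a=0}^{N-1}\Big(\frac a{N-1}\Big)^{(r-1)/p}.$$

The last sum is at most

$$1+\frac{p(N-1)}{p+r-1}\le\frac{2pN}r\le\frac{100pN}M.$$

Together with (2.9), (2.11) and Minkowski's inequality, this yields (2.2).

*Case 2: $M>50r$.* Put $u=M/r$, $m=\lfloor u/2\rfloor$ and $\ell=M-2m$. Then $3u/7\le m\le u/2$ and $\ell\ge(r-1)u$. For $0\le i\le r-1$ we have $\ell-i\ge(r-1)(u-1)$. Therefore, for $k\le r-1$,

$$\frac{\binom Mk}{\binom\ell k}=\prod_{i<k}\Big(1+\frac{2m}{\ell-i}\Big)\le e^{u/(u-1)}<3.$$

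It follows that $\theta_k(a)\le3(a/N)^kR_k$ for $\ell\le a\le N$.

Choose $a_1\in(M-m,M]$ with $a_1\equiv N\pmod m$, followed by blocks of length $m$. These blocks start at points $a=N-jm$ with $j\ge1$ and $a\ge\ell+m$. Comparing the sum over these points with an integral, and then using (2.4), we obtain

$$\sum_a\theta_k(a)^{1/p}\le3R_k^{1/p}\,\frac Nm\,\frac p{p+k}\le\frac{7pr}{k+1}\Big(\frac NM\Big)^{1-1/p}R_{k+1}^{1/p}.$$

Apply this with $k=r-1$ and $k=r-2$, noting that $r/(r-1)\le2$. By (2.9), (2.11) and Lemma 2.4,

$$\|D_N\|_p\le4r^{1/p}\mu+p\Big(\frac NM\Big)^{1-1/p}\Big[56R_r^{1/p}+84(rR_{r-1})^{1/p}\Big]\mu.$$

Since $R_{r-1}\ge1$, this implies (2.2). ∎

## 3. The GI/GI/$r$ queue with resetting at arrival times

### 3.1. *Resetting schedules*

A *schedule* is a random sequence $Z=(Z_n)_{n\ge1}$ with values in $\{0,1\}$, independent of the sequence $(U_n,V_n)_{n\ge0}$. The value $Z_n=0$ means that the system is emptied just before job $n$ enters. Thus

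$$W_0^Z=0,\qquad W_{n+1}^Z=Z_{n+1}\Phi_n(W_n^Z).$$

As in [9, Section 5], the waiting time $D_n^Z$ is the first entry of $W_n^Z$. It is determined on arrival and is not shortened by later resets. The *frequency* of $Z$ is $\limsup_n n^{-1}\sum_{i=1}^n\mathbb P(Z_i=0)$, and its *cost* is

$$J_p(Z)=\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\big[(D_i^Z)^p\big].$$

For $q\in(0,1)$, let $J_p^*(q)$ be the infimum of the cost over schedules of frequency at most $q$. Let $J_p^{\mathtt R}(q)$ be the cost of *random resetting*, in which the $Z_n$ are IID with $\mathbb P(Z_n=0)=q$.

Introduce random variables $A_q^{\mathtt R}$ and $A_q^*$ with values in $\{0,1,\dots\}$ and tails

$$\mathbb P(A_q^{\mathtt R}\ge j)=(1-q)^j,\qquad\mathbb P(A_q^*\ge j)=(1-jq)^+.$$

We take $A_q^*=\lfloor\omega/q\rfloor$, with $\omega$ uniform on $(0,1)$. Recall that

$$\mathbb E\binom{A_q^{\mathtt R}}k=\Big(\frac{1-q}q\Big)^k, \tag{3.1}$$

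and that $qA_q^{\mathtt R}$ converges, in law and with all moments, to a unit exponential variable as $q\to0$.

**Proposition 3.1.** *Let $p\ge1$ and $q\in(0,1)$. Then $J_p^{\mathtt R}(q)=\mathbb E[f_p(A_q^{\mathtt R})]$. This is finite if and only if $f_p(r)<\infty$, and positive if and only if $f_p(r)>0$. If $f_p(r)<\infty$, then $J_p^*(q)=\mathbb E[f_p(A_q^*)]$.*

The first formula identifies $J_p^{\mathtt R}(q)$ with the $p$th moment of the stationary waiting time given by the series in [9, Section 5.2].

*Proof.* Let $\alpha_i$ be the least $j\ge0$ such that $j=i$ or $Z_{i-j}=0$. Then $W_i^Z=\Phi_{i-\alpha_i,i}(0)$. By independence, $\mathbb E[(D_i^Z)^p]=\mathbb E[f_p(\alpha_i)]$.

Under random resetting, $\alpha_i$ has the law of $A_q^{\mathtt R}\wedge i$, so monotone convergence gives the first formula. By Theorem 2.1 with $M=r$,

$$f_p(r)\le f_p(n)\le C_{r,p}\,n^{r+p-1}f_p(r),\qquad n\ge r.$$

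This gives the criteria for finiteness and positivity.

For any schedule and $i\ge j\ge1$, we have $\mathbb P(\alpha_i<j)\le\sum_{l=i-j+1}^i\mathbb P(Z_l=0)$. If the frequency is at most $q$, it follows that

$$\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb P(\alpha_i\ge j)\ge(1-jq)^+.$$

Multiply by $f_p(j)-f_p(j-1)\ge0$ and sum over $j$. Fatou's lemma gives $J_p(Z)\ge\mathbb E[f_p(A_q^*)]$.

For equality, let $Z_n=0$ exactly when the fractional part of $\omega+nq$ is less than $q$. This schedule has frequency $q$, and $\alpha_i$ has the law of $A_q^*\wedge i$. When $1/q$ is an integer, it is periodic. ∎

**Remark 3.1.** Suppose that $U_0$ and $V_0$ are independent. By (2.1), the stationary waiting time under random resetting then has a finite $p$th moment exactly when $\min(V_0,\dots,V_{r-1})$ does. The traffic intensity plays no role, in contrast with the queue without resetting [4, 16].

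### 3.2. *Mean waiting time*

Let $\mathcal G_{r,p}$ be the class of laws $G$ with $0<f_p(r)<\infty$, and define the largest gain

$$\Pi_{r,p}(q)=\sup_{G\in\mathcal G_{r,p}}\frac{J_p^{\mathtt R}(q)}{J_p^*(q)}.$$

If $q\ge1/r$, then $A_q^*<r$ and nobody waits under the best schedule. We therefore assume $q<1/r$ and put

$$B_r(q)=\Big(\frac{1-q}q\Big)^r\Big/\ \mathbb E\binom{A_q^*}r.$$

If $\tau=1/q$ is an integer, the denominator is $\tau^{-1}\binom\tau{r+1}$, which gives (1.1). In general $qA_q^*\to\omega$, so $B_r(q)\to r!/\mathbb E[\omega^r]=(r+1)!$ as $q\to0$.

**Theorem 3.1.** *For all $r\ge1$ and $0<q<1/r$,*

$$B_r(q)\le\Pi_{r,1}(q)\le201\,B_r(q).$$

*If, in addition, $r=1$ or $q\ge1/(r+1)$, then $\Pi_{r,1}(q)=B_r(q)$.*

*Proof.* *Step 1: the lower bound.* Take Example 2.1 with $K\ge2/q$. Its law belongs to $\mathcal G_{r,p}$, and (2.5) applies to every value of $A_q^*$. In the series for $J_p^{\mathtt R}(q)$, discard the terms with $n>K/2$. Letting $\delta\to0$ and then $K\to\infty$, we obtain, for every $p\ge1$,

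$$\Pi_{r,p}(q)\ge\frac{\mathbb E[b_p(A_q^{\mathtt R})]}{\mathbb E[b_p(A_q^*)]}. \tag{3.2}$$

For $p=1$, the right side is $B_r(q)$, by (2.6) and (3.1).

*Step 2: the upper bound for $r\ge2$.* Put $\lambda=(1-q)/q$. For any $M\ge r$, Theorem 2.1 and (3.1) give

$$\mathbb E\big[f_1(A_q^{\mathtt R});\,A_q^{\mathtt R}>M\big]\le100\,f_1(M)\left[\frac{\lambda^r}{\binom Mr}+\frac{r\lambda^{r-1}}{\binom M{r-1}}\right]. \tag{3.3}$$

Now let $M\ge r$ be a possible value of $A_q^*$. Then $M<1/q$, that is, $M-1<\lambda$. Since $r\ge2$,

$$\frac r{\binom M{r-1}}=\frac{M-r+1}{\binom Mr}\le\frac\lambda{\binom Mr},\qquad\binom Mr\le\frac M2(M-1)^{r-1}\le\lambda^r.$$

The event $\{A_q^{\mathtt R}\le M\}$ contributes at most $f_1(M)$ to $J_1^{\mathtt R}(q)$. Adding this to (3.3) yields

$$\binom MrJ_1^{\mathtt R}(q)\le201\,\lambda^rf_1(M).$$

This also holds for $M<r$, where the left side is zero. Averaging over $M=A_q^*$ proves the upper bound.

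*Step 3: the exact cases.* If $q\ge1/(r+1)$, then $A_q^*\le r$, so $J_1^*(q)=f_1(r)\,\mathbb E\binom{A_q^*}r$. By (2.3) and (3.1), $J_1^{\mathtt R}(q)\le\lambda^rf_1(r)$. The ratio is therefore at most $B_r(q)$.

If $r=1$, the increments

$$\Delta_j=f_1(j)-f_1(j-1)=\mathbb E\big[\max(V_{j-1}-U_{j-1},-D_{j-1})\big],\qquad j\ge1,$$

are nonincreasing, because $D_j$ is stochastically nondecreasing. The numbers $t_j=(1-jq)^+/(1-q)^j$ are also nonincreasing. Chebyshev's sum inequality, with weights $w_j=(1-q)^j$, gives

$$\frac{J_1^*(q)}{J_1^{\mathtt R}(q)}=\frac{\sum_{j\ge1}\Delta_jt_jw_j}{\sum_{j\ge1}\Delta_jw_j}\ge\frac{\sum_{j\ge1}t_jw_j}{\sum_{j\ge1}w_j}=\frac1{B_1(q)}.\qquad∎$$

**Remark 3.2.** The lower bound persists if the interarrival law and the mean service time $v>0$ are prescribed. Let $V_0$ be independent of $U_0$, equal to $K$ with probability $\delta=v/K$, and equal to zero otherwise. If job $n$ has fewer than $r$ long predecessors, then $D_n=0$. If it has exactly $r$, then $K-T_n\le D_n\le K$. In all cases $D_n\le nK$. Hence $f_1(n)=K\delta^r\big(\binom nr+o(1)\big)$ as $K\to\infty$, and Fatou's lemma again gives the bound $B_r(q)$. In particular, the factorial gain occurs in M/G/$r$ queues at every traffic intensity.

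**Remark 3.3.** The upper bound needs the schedule to be independent of the input. In Example 2.1 with $r\ge2$ and $\delta\le q$, reset exactly when the arriving job would otherwise wait. Nobody waits under this rule. Its frequency is at most $\delta$, since a long job must arrive between any two resets.

### 3.3. *Higher moments*

**Theorem 3.2.** *For all $r\ge1$ and $p\ge1$,*

$$\Gamma(r+p+1)\le\liminf_{q\to0}\Pi_{r,p}(q)\le\limsup_{q\to0}\Pi_{r,p}(q)\le\big(1+(200p)^p\big)\,\Gamma(r+p+1).$$

*Proof.* Put $\beta=r+p-1$. By (2.6), the right side of (3.2) tends to $\Gamma(\beta+1)/\mathbb E[\omega^\beta]=\Gamma(\beta+2)$. This is the lower bound.

For the upper bound, let $C=(200p)^p/2$. For $M\ge r$, define

$$\kappa_q(M)=1+C\,\mathbb E\left[\Big(\frac{A_q^{\mathtt R}}M\Big)^{p-1}\left(\frac{\binom{A_q^{\mathtt R}}r}{\binom Mr}+r\,\frac{\binom{A_q^{\mathtt R}}{r-1}}{\binom M{r-1}}\right)\right],$$

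and put $\kappa_q(M)=\infty$ for $M<r$. This function does not depend on $G$.

Raise (2.2) to the power $p$ and use $(s+t)^p\le2^{p-1}(s^p+t^p)$. Together with the monotonicity of $f_p$, this gives $f_p(M)\ge J_p^{\mathtt R}(q)/\kappa_q(M)$ for every $M$. Therefore

$$1/\Pi_{r,p}(q)\ge\mathbb E\big[1/\kappa_q(A_q^*)\big].$$

For fixed $\omega\in(0,1)$, as $q\to0$,

$$\kappa_q(\lfloor\omega/q\rfloor)\to1+C\left[\frac{\Gamma(\beta+1)}{\omega^\beta}+\frac{r\,\Gamma(\beta)}{\omega^{\beta-1}}\right]\le(1+2C)\frac{\Gamma(\beta+1)}{\omega^\beta},$$

where we used $\beta\ge r\ge1$. Fatou's lemma and $\mathbb E[\omega^\beta]=1/(\beta+1)$ complete the proof. ∎

### 3.4. *Random resetting at a higher frequency*

We now compare random resetting with probability $cq$ against the best schedule of frequency $q$. Define

$$\Lambda_r(c)=\limsup_{q\to0}\ \sup_{G\in\mathcal G_{r,1}}\frac{J_1^{\mathtt R}(cq)}{J_1^*(q)},\qquad c>0.$$

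**Theorem 3.3.** *For all $r\ge1$ and $c>0$, $\Lambda_r(c)\ge\max\{1,(r+1)!/c^r\}$. If $r\ge6$ and $c\ge r/e$, then*

$$\Lambda_r(c)\le1+400(1+c)\frac{(r+1)!}{c^r}.$$

*Consequently, for fixed $\gamma>0$,*

$$\lim_{r\to\infty}\Lambda_r(\gamma r)=\begin{cases}\infty,&\gamma\le1/e,\\ 1,&\gamma>1/e.\end{cases}$$

*Proof.* The argument for (3.2) bounds the supremum below by $\mathbb E\binom{A_{cq}^{\mathtt R}}r\big/\mathbb E\binom{A_q^*}r$, which tends to $(r+1)!/c^r$. In a stable M/M/$r$ queue, $f_1(n)$ increases to a positive finite limit, and both costs tend to this limit. Hence $\Lambda_r(c)\ge1$ as well.

For the upper bound, put $t_0=1-1/r$ and $M=\lfloor t_0/q\rfloor$. Take $q$ so small that $M\ge r$ and $cq<1$. For $r\ge6$,

$$e^{-ct_0}\le e^{-(r-1)/e}\le1/r=1-t_0.$$

By convexity, $e^{-ct}\le1-t$ on $[0,t_0]$. Thus $(1-cq)^j\le1-jq$ for $j\le M$, and $A_{cq}^{\mathtt R}\wedge M$ is stochastically smaller than $A_q^*$. The event $\{A_{cq}^{\mathtt R}\le M\}$ therefore contributes at most $J_1^*(q)$ to $J_1^{\mathtt R}(cq)$.

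On the complementary event, use (3.3) with $cq$ in place of $q$. Since $\mathbb P(A_q^*\ge M)\ge1/r$, we have $f_1(M)\le rJ_1^*(q)$. The bracket in (3.3) does not depend on $G$, and it tends to

$$\frac{r!}{(ct_0)^r}+\frac{r!}{(ct_0)^{r-1}}\le\frac{4(1+c)\,r!}{c^r},$$

because $t_0^{-r}\le4$. This proves the upper bound. The limit follows from Stirling's formula, $(r+1)!/(\gamma r)^r\sim\sqrt{2\pi}\,r^{3/2}(e\gamma)^{-r}$. ∎

## 4. Concluding Remarks

The constants $100$ and $201$ have not been optimized. We do not know whether $\Pi_{r,1}(q)=B_r(q)$ for all $q<1/r$. A closely related question is whether $\mathbb E[D_n]/\binom nr$ is nonincreasing in $n\ge r$ for every GI/GI/$r$ queue. This is true for $r=1$, and (2.3) shows that the first term of the sequence is always the largest. It would also be of interest to find the corresponding factors when each reset empties only some of the servers.

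## 5. Appendix: Additional Proofs for the GI/GI/$r$ Queue Started Empty

*Proof of Lemma 2.1.* If $x_1=0$, the entries of $\Phi_a(x)$ are $(V_a-U_a)^+$ and $(x_j-U_a)^+$, $j\ge2$. Hence $\Psi_{a,a+1}(x)$ is $\Phi_a(x)$ with its first entry replaced by zero. This proves the assertion for $b=a+1$. Induction and monotonicity give $\Psi_{a,b}(x)\le\Phi_{a,b}(x)$.

To prove (2.8), write $d_i=d_{a,i}(x)$ and $\eta=d_b+\Xi_{a,b}(x)$. Assign each job on arrival to a server of least workload. Since $d_{i+1}\ge d_i-U_i$, the starting times $T_i+d_i$ are nondecreasing.

If a server receives none of the jobs $a,\dots,b-1$, its workload at $T_b$ is a member of the first part of the list (2.7). Otherwise, let $i$ be its last job and put $t=T_b-T_i$. Its workload is

$$\begin{aligned}(V_i+d_i-t)^+&\le\big(V_i-(t-d_i)^+\big)^++(d_i-t)^+\\&=(V_i-t)^++\xi_{i,b}(d_i)+(d_i-t)^+\le(V_i-t)^++\eta.\end{aligned}$$

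Thus the servers are matched with distinct members of (2.7), and each workload exceeds its member by at most $\eta$. For $j\le r-1$, the $j$th largest workload therefore exceeds the $j$th largest member by at most $\eta$. The smallest workload is $d_b\le\eta$. This proves (2.8).

Finally, the Lipschitz property gives $|W_b-Y_b|\le|W_a-Y_a|+\varepsilon_{a,b}$. Summing over the blocks proves (2.9), because the first entry of $Y_N$ is zero. ∎

*Proof of Lemma 2.2.* For an $\ell$-element set $I\subset\{0,\dots,n-1\}$, construct $Y^k(I)$ in the same way as $Y_\ell^k$, using the pairs $(U_i,V_i)$, $i\in I$, in their original order. For each fixed $I$, it has the law of $Y_\ell^k$.

On each sample path, choose a set $S$ of $k$ jobs with the largest residuals $(V_i-U_i-\dots-U_{n-1})^+$. Deleting other pairs can only increase the residual of a job that is kept. Hence $Y^k(I)\ge Y_n^k$ whenever $I\supset S$, and

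$$\binom{n-k}{\ell-k}h(Y_n^k)\le\sum_{|I|=\ell}h(Y^k(I)).$$

Take expectations. The result follows from $Y_\ell^k\le W_\ell$ and the identity $\binom n\ell\big/\binom{n-k}{\ell-k}=\binom nk\big/\binom\ell k$. ∎

*Proof of Lemma 2.3.* We may assume $f_p(M)<\infty$. Put $m=b-a$ and $H(w)=\sum_{i<m}\mathbb E[\xi_{i,m}(w)]$. We first show that

$$H(w)\le(2r-1)w+r\,\mathbb E[D_m]\quad(w\ge0),\qquad H(w)\le5w\quad(w\ge y). \tag{5.1}$$

Both bounds use the following observation: postponing the start of a job can only increase the amount of its service that takes place after a given time.

For the first bound, consider the jobs $0,\dots,m-1$ in the FCFS queue started empty. All of them start by time $T_m+D_m$. A job that ends later than this is the last one on its server, and that server is not the least loaded at $T_m$. There are thus at most $r-1$ such jobs, and each has $\xi_{i,m}(w)\le w$. By the observation, every other job $i$ receives at least $\xi_{i,m}(w)$ units of service during $[T_m-w,T_m+D_m]$. Hence

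$$\sum_{i<m}\xi_{i,m}(w)\le(r-1)w+r(w+D_m).$$

Taking expectations proves the first bound.

For the second bound, fix $w\ge y$. For $0\le i\le j\le m$, set

$$Q_{i,j}=\sup_{t\ge T_j}\ \sum_{i\le l<j}\operatorname{Leb}\big([T_l,T_l+V_l]\cap[t-w,t]\big).$$

This variable depends only on the jobs $i,\dots,j-1$, and its law depends only on $j-i$. It is nonincreasing in $i$, and

$$Q_{i,k}\le Q_{i,j}+Q_{j,k}\quad(i\le j\le k),\qquad Q_{i,i+1}\le w.$$

In particular, $\mathbb E[Q_{0,i}]\le\mathbb E[Q_{0,m}]<\infty$ for $i\le m$. A single server fed by these $m$ jobs performs at most $w+L_{0,m}$ units of work after time $T_m-w$. By the observation, $Q_{0,m}\le w+L_{0,m}$. Hence

$$\mathbb P(Q_{0,m}>2w)\le\mathbb P(L_{0,m}>y)\le1/2.$$

On $\{Q_{0,m}>2w\}$, let $\sigma$ be the largest $i$ with $Q_{i,m}>2w$. On this event,

$$Q_{0,m}\le Q_{0,\sigma}+Q_{\sigma,\sigma+1}+Q_{\sigma+1,m}\le Q_{0,\sigma}+w+2w.$$

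The event $\{\sigma=i\}$ depends only on the jobs $i,\dots,m-1$, so it is independent of $Q_{0,i}$. Therefore

$$\mathbb E[Q_{0,m}]\le2w+\tfrac12\big(w+\mathbb E[Q_{0,m}]\big).$$

It follows that $H(w)\le\mathbb E[Q_{0,m}]\le5w$, which completes the proof of (5.1).

Now $d_{a,i}(W_a)=D_i$. This variable is independent of the random function $\xi_{i,b}$ and is stochastically smaller than $D_M$. Bound the maximum defining $\Xi_{a,b}(W_a)^p$ by a sum, and use $\xi_{i,b}(w)^p\le w^{p-1}\xi_{i,b}(w)$. Since $w\mapsto w^{p-1}\mathbb E[\xi_{i,b}(w)]$ is nondecreasing,

$$\mathbb E\big[\Xi_{a,b}(W_a)^p\big]\le\mathbb E\big[D_M^{p-1}H(D_M)\big]\le(2r-1)f_p(M)+r\,\mathbb E[D_M]\,\mathbb E[D_M^{p-1}].$$

By Hölder's inequality, this is at most $3rf_p(M)$. In the same way,

$$\mathbb E\big[\Xi^y_{a,b}(W_a)^p\big]\le\mathbb E\big[D_M^{p-1}H(D_M);\,D_M>y\big]\le5f_p(M).\qquad∎$$

*Proof of Lemma 2.4.* Put $s=a-m$, $b=a+m$, $\theta_k=\theta_k(a)$ and $\mu=\|D_M\|_p$. We may assume $\mu<\infty$. Let $L=L_{s,a}$, and let $y$ be a median of $L$. It is also a median of $L_{a,b}$. Define the random function

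$$g(x)=y\wedge\Xi_{a,b}(x).$$

It is nondecreasing, $1$-Lipschitz and bounded by $y$, and it depends only on the jobs $a,\dots,b-1$.

Since $\xi_{i,b}(w)\le w$, we have $\Xi_{a,b}\le\Xi_{a,b}^y+g$. Lemma 2.1 gives

$$\varepsilon_{a,b}\le d_{a,b}(Y_a)+\Xi^y_{a,b}(Y_a)+g(Y_a).$$

Apply Lemma 2.2 with $k=r-1$ to the first two terms, and then Lemma 2.3 to the second. This yields

$$\|\varepsilon_{a,b}\|_p\le6\,\theta_{r-1}^{1/p}\mu+\|g(Y_a)\|_p. \tag{5.2}$$

To bound the last term, we examine the preceding block of jobs $s,\dots,a-1$. Let $\zeta$ be the second entry of $Y_s$, and set

$$z=(\zeta-(T_a-T_s))^+,\qquad Y'=\Psi_{s,a}(Y_s^{r-2}).$$

The lists (2.7) defining $Y_a=\Psi_{s,a}(Y_s)$ and $Y'$ differ in one member only, which is $z$ in the first and $0$ in the second. This has two consequences.

1. We have $|Y_a-Y'|\le z$. Hence $g(Y_a)\le g(Y')+(z\wedge y)$.
2. If one of the jobs $s,\dots,a-1$ has residual at least $z$ in these lists, then $r-1$ members common to both lists are at least $z$, and $Y_a=Y'$. Otherwise $Y_a=[Y_s-(T_a-T_s)\mathbf 1]^+\le Y_s$. Hence $g(Y_a)\le\max\{g(Y'),g(Y_s)\}$.

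Using the first on $\{L\ge y\}$ and the second on $\{L<y\}$, we obtain

$$g(Y_a)^p\le\big(g(Y')+(z\wedge L)\big)^p+\mathbb 1\{L<y\}\,g(Y_s)^p. \tag{5.3}$$

The objects $Y_s$, $L$ and $g$ depend on disjoint sets of jobs, so they are independent. Also, $Y_a$ is independent of $g$ and dominates $\Psi_{m,a}(0)$, which has the law of $Y_s$. The last term of (5.3) therefore has expectation at most $\frac12\mathbb E[g(Y_a)^p]$. This is finite and can be subtracted from both sides. Thus

$$\|g(Y_a)\|_p\le2\|g(Y')\|_p+2\|z\wedge L\|_p. \tag{5.4}$$

By Lemma 2.1, $g(Y')\le\Xi_{a,b}(\Phi_{s,a}(Y_s^{r-2}))$. Since $\ell\le s\le a$, Lemma 2.2 with $k=r-2$ and Lemma 2.3 give

$$\mathbb E[g(Y')^p]\le\theta_{r-2}\,\mathbb E\big[\Xi_{\ell+m,M}(W_{\ell+m})^p\big]\le3r\,\theta_{r-2}\,\mu^p. \tag{5.5}$$

Next we show that $z\wedge L\le d_{s,a}(Y_s)$. Put $z_i=(\zeta-(T_i-T_s))^+$. We claim that, for $s\le i\le a$, the vector $x=\Phi_{s,i}(Y_s)$ satisfies $x_2\ge z_i$ and $x_1\ge z_i\wedge L_{s,i}$. This holds for $i=s$. If it holds for $i$, then after $V_i$ is added there are still $r-1$ entries of size at least $z_i$, and the smallest entry is

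$$(x_1+V_i)\wedge x_2\ge z_i\wedge(L_{s,i}+V_i).$$

Subtracting $U_i$ and taking positive parts proves the claim for $i+1$. Lemma 2.2 with $k=r-1$ now gives

$$\mathbb E[(z\wedge L)^p]\le\mathbb E[d_{s,a}(Y_s)^p]\le\theta_{r-1}f_p(\ell+m)\le\theta_{r-1}\mu^p. \tag{5.6}$$

Substituting (5.5) and (5.6) into (5.4), and the result into (5.2), proves the lemma. ∎
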